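# The Exact Price of the Rotation Prior in Self-Supervised Image Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation symmetry has been proposed as a prior that lets self-supervised denoisers make up for the absence of clean images. We determine how much data this takes. Let the clean images follow an unknown stationary, rotation-invariant law with a bandwidth of $\sigma$ cycles per pixel, and let the noise be additive and i.i.d. with an unknown centered law. As $\sigma\to\infty$, learning from $n$ noisy images on the square grid has an all-or-nothing transition at

$$\log n=\frac{\sqrt2\,\pi^2}{K}\,\sigma^2\sqrt{\log\sigma},$$

where $K=0.764\ldots$ is the Landau–Ramanujan constant. Above this threshold, a self-supervised learner matches the best network in a given family. Below it, no learner improves in the worst case on discarding the data and halving its input. On almost every other lattice the threshold is $\log n=2\pi\sigma^2$, and no lattice does better. Polynomially many rotations give the same threshold as all rotations, and we find the sharp exponent of the symmetry error that can be tolerated.

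## 1. Introduction

A self-supervised denoiser must separate image from noise without ever seeing them apart, so it depends on prior information. Liu, Fu, Xie and Meng [1] argue that rotation symmetry is therefore especially valuable in this setting. They build it into U-Nets, observe better denoising, and bound the equivariance error in terms of the mesh size $h$ and the number of rotations $t$. Their bounds show that the network respects the symmetry. They do not say whether the symmetry can replace clean data, or at what cost.

The difficulty comes from the grid. On a sufficiently fine mesh, a band-limited image leaves some frequencies empty, and the noise level can be read there. On a coarse mesh, or after stride downsampling, aliasing fills every frequency. Translation symmetry then cannot distinguish texture from noise. Rotation symmetry supplies more information, because correlations depend only on distance and the distances between pixels become dense at long range. The question is how hard it is to carry this information back to distance zero.

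We answer this question with the exact leading exponent. The contributions are as follows.

- We solve, to leading exponential order, the extremal problem of recovering $F(0)$ from the values of a radial band-limited function $F$ at all other pixels (Theorems 1 and 2).
- We deduce a sharp sample threshold for self-supervised denoising, with non-Gaussian images, an unknown noise law and nonlinear networks (Theorem 3). The threshold depends on the arithmetic of the grid.
- We treat finitely many rotations and inexact symmetry, the two departures from the ideal prior that arise in [1] (Theorem 4).

All proofs are in the supplementary material.

## 2. Related Work and Prior Knowledge

### 2.1 Image Denoising

**Self-supervised methods.** Noise2Noise [2] needs two noisy copies of each image. Noise2Void and Noise2Self [3, 4] need only one, but they hide the pixel being restored and are generally suboptimal.

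**Unknown noise.** UNSURE [5] handles an unknown noise level. Its authors point out that it fails on white Gaussian images, where signal and noise cannot be told apart. Our lower bound shows how closely a rotation-invariant band-limited image can imitate that example. Recent work also studies unknown noise distributions [6] and minimax estimation of the noise level [7]. Estimating noise by extrapolating a covariance to distance zero is the classical treatment of the nugget effect in geostatistics [8].

### 2.2 Rotation Equivariance

**Equivariance and identifiability.** The equivariance error of networks is bounded in [1], and that of optimal restoration operators under inexact data symmetry in [9]. Tachella, Chen and Davies [10] identify low-dimensional invariant signal models from incomplete measurements, and explicitly leave sample complexity aside. Super-resolution multi-reference alignment [11] concerns one signal observed under random transformations. We know of no earlier sharp sample threshold for the problem studied here.

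**Functions vanishing on lattice circles.** A nonzero band-limited function cannot vanish on all circles about the origin through nonzero lattice points. This fact underlies work on the Steinhaus tiling problem by Beck [12] and by Kolountzakis and Wolff [13]. Theorems 1 and 2 give a sharp quantitative form of it for radial functions. The product construction in Theorem 4(a) is the convolution tile of [13].

Our choice of zeros follows the constrained equilibrium principle of Rakhmanov [14] and Dragnev and Saff [15], developed for polynomials that are small on a discrete set. Here the equilibrium is explicit, and we verify its properties directly.

### 2.3 Prior Knowledge about Sums of Two Squares

Let $b(k)=1$ if $k$ is a sum of two squares, and $b(k)=0$ otherwise. We use two published results. As $x\to\infty$,

$$\sum_{k\le x}b(k)\sim\frac{Kx}{\sqrt{\log x}},\qquad \sum_{|k-x|\le x^{3/5}}b(k)\sim\frac{2Kx^{3/5}}{\sqrt{\log x}}. \tag{1}$$

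The first is Landau's theorem [16]. The second holds for every fixed exponent in $(7/12,1)$; see [17] and [18, §1.2].

## 3. Proposed Method

### 3.1 Notations and Concepts

**Grid.** The pixels form a fixed lattice $\Lambda\subset\mathbb R^2$ with cells of area one. A function has *bandwidth* $\sigma$ if its Fourier transform, taken with kernel $e^{-2\pi i\omega\cdot x}$, is supported in $\{|\omega|\le\sigma\}$. For mesh size $h$, replace $\sigma$ by $\sigma h$.

Write the squared length on $\Lambda$ in a basis as $\gamma_1a^2+\gamma_2ab+\gamma_3b^2$. Call $\Lambda$ *generic* if, for some $c>0$, we have $|k\cdot\gamma|\ge c|k|^{-3}$ for all $k\in\mathbb Z^3\setminus\{0\}$. Almost every lattice is generic, by the Borel–Cantelli lemma. Unless stated otherwise, $\Lambda$ is square or generic, and

$$\Psi=\Psi(\sigma)=\begin{cases}\dfrac{\sqrt2\,\pi^2}{K}\,\sigma^2\sqrt{\log\sigma},&\Lambda=\mathbb Z^2,\\[2mm] 2\pi\sigma^2,&\Lambda\text{ generic}.\end{cases}$$

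**Images and noise.** A *model* $P$ consists of:

- a stationary real random field $X$ on $\mathbb R^2$ with continuous paths, such that $x\mapsto\mathbb E[X(0)X(x)]$ has bandwidth $\sigma$;
- centered i.i.d. noise $(\xi_z)_{z\in\Lambda}$, independent of $X$.

The noisy image is $Y_z=X(z)+\xi_z$. We normalize by

$$\mathbb EY_0^2\le1,\qquad \mathbb Ee^{|X(0)|}\le4,\qquad \mathbb Ee^{|\xi_0|}\le4.$$

The last two bounds hold for centered Gaussians of variance at most one. Let $\mathcal M_\infty$ be the class of models in which the law of $X$ is invariant under all rotations.

**Networks.** Fix a finite receptive field $W\subset\Lambda$ containing $0$. Fix a family $\mathcal F$ of maps $\Phi:\mathbb R^W\to\mathbb R$ whose Lipschitz constants and values at $0$ are uniformly bounded. We assume that $\mathcal F$ contains $y\mapsto0$ and $y\mapsto y_0$. The supervised risk is

$$R_P(\Phi)=\mathbb E\big(\Phi(Y_W)-X(0)\big)^2.$$

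**Learning.** A learner knows $\sigma$ and $\Lambda$. It receives $n$ independent noisy images, each observed on a disc about $0$ with a common radius in $[\sigma^2,e^\sigma]$. It may output any measurable $\widehat\Phi:\mathbb R^W\to\mathbb R$. The minimax regret over a class $\mathcal M$ is

$$\mathcal E_n(\mathcal M)=\inf_{\widehat\Phi}\ \sup_{P\in\mathcal M}\Big[\mathbb E R_P(\widehat\Phi)-\inf_{\Phi\in\mathcal F}R_P(\Phi)\Big].$$

The map $y\mapsto y_0/2$ has risk $\mathbb EY_0^2/4$ in every model. Hence $\mathcal E_n\le1/4$, and the value $1/4$ means that the training data are useless in the worst case.

### 3.2 Radial Functions on the Pixel Grid

The first theorem constructs a radial function that is almost a covariance and almost an impulse on the grid. We write $u_\pm=\max(\pm u,0)$.

**Theorem 1.** *Fix $\eta\in(0,1)$. For large $\sigma$ there is a real radial Schwartz function $f$ of bandwidth $\sigma$ such that*

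$$f(0)=1,\qquad \sum_{z\in\Lambda\setminus\{0\}}|f(z)|\le e^{-(1-\eta)\Psi/2},\qquad \int(\hat f)_-\to0\quad(\sigma\to\infty).$$

*With $\Psi=2\pi\sigma^2$, this holds on every lattice.*

The second theorem gives a recovery formula with the matching exponent.

**Theorem 2.** *Fix $\eta\in(0,1)$. For large $\sigma$ there are real weights $c_z$, supported on the pixels with $0<|z|\le C_\eta\Psi/\sigma$, such that*

$$\sum_z|c_z|\le e^{(1+\eta)\Psi/2},\qquad \Big|F(0)-\sum_zc_zF(z)\Big|\le e^{-\Psi}\|F\|_\infty$$

*for every bounded radial function $F$ of bandwidth $\sigma$.*

Each theorem shows that the exponent in the other is optimal. The exponent is governed by the number of *distinct* distances in the grid. A generic lattice has about $\pi r^2/2$ distances up to $r$. The square grid has only about $Kr^2/\sqrt{2\log r}$, which accounts for its extra factor $\sqrt{\log\sigma}$.

### 3.3 Analysis of the Complete Learning Problem

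The weights of Theorem 2 lead to a learner with three steps.

**Target.** From each noisy image, form $T=\sum_zc_zY_z$. This does not involve the center pixel.

**Moments.** Average the monomials $Y_W^\alpha$ and the products $TY_0^j$ over the training images. Rotation symmetry makes $TY_0^j$ a nearly unbiased substitute for $X(0)Y_0^j$.

**Fit.** Fit a clean patch law and a noise law to these averages. Return a network that nearly minimizes the supervised risk of the fitted model.

The next theorem shows that this learner has the optimal sample exponent.

**Theorem 3.** *Fix $\eta\in(0,1)$ and let $\sigma\to\infty$.*

*(a) If $\log n\le(1-\eta)\Psi$, then $\mathcal E_n(\mathcal M_\infty)\to1/4$.*

*(b) If $\log n\ge(1+\eta)\Psi$, then $\mathcal E_n(\mathcal M_\infty)\to0$.*

*With $\Psi=2\pi\sigma^2$, part (a) holds on every lattice.*

Below the threshold, a noise-free isotropic texture is indistinguishable from an almost blank image covered in white noise. With clean targets, in contrast, the regret tends to zero whenever $n\to\infty$, uniformly in $\sigma$. The exponential cost is therefore entirely due to the absence of supervision.

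**Corollary 1.** *If the training images are downsampled with stride two, the threshold number of images is raised to the power $4+o(1)$.*

Indeed, this doubles the bandwidth per pixel, and $\Psi(2\sigma)\sim4\Psi(\sigma)$.

### 3.4 Finite and Inexact Symmetry

Let $\mathcal M_t$ be the class of models whose image law is invariant under rotation by $2\pi/t$. Let $\mathcal M^\varepsilon$ be the class of models satisfying

$$\big\|\mathbb E[X(Ax)-X(x)\mid X(0)]\big\|_{L^2}\le\varepsilon$$

for every $x$ and every rotation $A$. Both classes contain $\mathcal M_\infty$. Let $\rho_\Lambda$ be the circumradius of the Voronoi cell of the dual lattice.

**Theorem 4.** *Fix $\eta\in(0,1)$.*

*(a) If $t/\Psi\to\infty$, both parts of Theorem 3 hold for $\mathcal M_t$. If $t\le\sigma/\rho_\Lambda$, then $\mathcal E_n(\mathcal M_t)=1/4$ for every $n$. On the square grid, this equality also holds whenever $t\in\{1,2,4\}$ and $\sigma\ge1/\sqrt2$.*

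*(b) If $\varepsilon\le e^{-(1+\eta)\Psi/2}$, both parts of Theorem 3 hold for $\mathcal M^\varepsilon$. If $\varepsilon\ge e^{-(1-\eta)\Psi/2}$, then $\mathcal E_n(\mathcal M^\varepsilon)\to1/4$ as $\sigma\to\infty$, uniformly in $n$.*

On a coarse grid, then, translations and quarter turns never suffice. Polynomially many rotations attain the threshold of the full group, but the symmetry must hold very accurately.

**Remark.** These results concern symmetry of the image law. The lower bounds therefore cover every architecture and loss. The thresholds are asymptotic and worst-case, so they do not predict performance on a particular dataset. We do not treat signal-dependent noise, or values of $t$ between the orders $\sigma$ and $\Psi$.

## 4. Conclusion

For band-limited images with unknown additive noise, the rotation prior can replace clean training data where the translation prior cannot. We have found the exact exponential cost of doing so. It is set by the number of distinct distances between pixels, and is asymptotically larger on the square grid than on almost every other lattice.

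## References

[1] H. Liu, J. Fu, Q. Xie, D. Meng. Rotation-equivariant self-supervised method in image denoising. CVPR, 2025.

[2] J. Lehtinen et al. Noise2Noise: Learning image restoration without clean data. ICML, 2018.

[3] A. Krull, T.-O. Buchholz, F. Jug. Noise2Void: Learning denoising from single noisy images. CVPR, 2019.

[4] J. Batson, L. Royer. Noise2Self: Blind denoising by self-supervision. ICML, 2019.

[5] J. Tachella, M. Davies, L. Jacques. UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

[6] B. Monroy, J. Bacca, J. Tachella. Learning to recorrupt: Noise distribution agnostic self-supervised image denoising. arXiv:2603.25869.

[7] Z. Shen. A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008.

[8] N. Cressie. *Statistics for Spatial Data*. Wiley, 1993.

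[9] F. Tan, Q. Xie, Z. Xu, D. Meng. Aligning network equivariance with data symmetry. arXiv:2605.13744.

[10] J. Tachella, D. Chen, M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. arXiv:2203.12513.

[11] T. Bendory, A. Jaffe, W. Leeb, N. Sharon, A. Singer. Super-resolution multi-reference alignment. arXiv:2006.15354.

[12] J. Beck. On a lattice point problem of H. Steinhaus. *Studia Sci. Math. Hungar.* 24, 1989.

[13] M. Kolountzakis, T. Wolff. On the Steinhaus tiling problem. *Mathematika* 46, 1999.

[14] E. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.

[15] P. Dragnev, E. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 1997.

[16] E. Landau. *Arch. Math. Phys.* 13, 305–312, 1908.

[17] C. Hooley. On the intervals between numbers that are sums of two squares, III. *J. Reine Angew. Math.* 267, 1974.

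[18] E. Bank, L. Bary-Soroker, A. Fehm. Sums of two squares in short intervals in polynomial rings over finite fields. arXiv:1509.02013.

---

# Supplementary Material

Constants may depend on $\Lambda$ and on fixed parameters such as $\eta$. They do not depend on $\sigma$ unless this is indicated.

Bounded radial functions of bandwidth $\sigma$ correspond, through $x\mapsto g(|x|)$, to even entire functions $g$ that have exponential type at most $2\pi\sigma$ and are bounded on $\mathbb R$. One direction is restriction to a line. The other follows from the Paley–Wiener theorem and the inequality $|\operatorname{Im}\sqrt{\zeta_1^2+\zeta_2^2}|\le|\operatorname{Im}\zeta|$ on $\mathbb C^2$. Any such $g$ satisfies $|g(\zeta)|\le\|g\|_\infty e^{2\pi\sigma|\operatorname{Im}\zeta|}$.

For fixed $a>0$ we have $\Psi(a\sigma)\sim a^2\Psi(\sigma)$. It therefore suffices to prove Theorems 1 and 2 for small $\eta$, with a loss of a factor $1+O(\eta)$ in the bandwidth and in the exponent of the sum. Rescaling $\sigma$ and shrinking $\eta$ then gives the stated forms.

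## A. Distances in the Grid

Let $\mathcal R=\{|z|:z\in\Lambda\setminus\{0\}\}$, taken without multiplicity, and put

$$\lambda=\frac{\Psi}{2\pi\sigma},\qquad \ell=\frac{\sigma}{\log^2\sigma},\qquad \delta=\sigma^{-30}.$$

Then $\sigma\le\lambda\le C\sigma\sqrt{\log\sigma}$ for large $\sigma$. The *windows* are the intervals $I_j=(j\ell,(j+1)\ell]$ for $0\le j<\lceil\sigma^3/\ell\rceil$. Write their union as $(0,r_*]$.

**Lemma 1.** *The following hold for large $\sigma$.*

1. *Distinct elements of $\mathcal R\cap(0,2\sigma^3]$ differ by at least $\delta$.*
2. *For every large $r$, the set $\mathcal R$ meets $[r,r+Cr^{-1/2}]$.*
3. *There is a nondecreasing function $p$, equal to $(1+o(1))\pi\sigma r/\lambda$ uniformly on $(0,2\lambda]$, such that, uniformly in $j$,*
$$\#(\mathcal R\cap I_j)=(1+o(1))\int_{I_j}p(r)\,dr.$$

*On any lattice, the upper bound in part 3 holds with $\lambda=\sigma$ and $p(r)=\pi r$.*

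*Proof.* (1) On $\mathbb Z^2$, distinct squared lengths differ by at least one. On a generic lattice, $|z|^2-|z'|^2=k\cdot\gamma$, where

$$k=(a^2-a'^2,\ ab-a'b',\ b^2-b'^2).$$

This vector vanishes only if $z'=\pm z$, and $|k|\le C\sigma^6$. For $z'\neq\pm z$, the lengths therefore differ by at least $c\sigma^{-21}$.

(2) Rotate $\Lambda$ so that it consists of equally spaced horizontal rows. Take the highest row of height $y\le r$, so that $x_0=\sqrt{r^2-y^2}=O(\sqrt r)$. This row has a point with abscissa in $[x_0,x_0+C]$. Its squared length lies in $[r^2,r^2+C\sqrt r]$.

(3) Any lattice has $\pi r^2+O(r+1)$ points in the disc of radius $r$. Each length occurs at least twice, and exactly twice if the lattice is generic. This proves the claims with $p(r)=\pi r$.

For $\mathbb Z^2$, take
$$p(r)=\frac{2Kr}{\sqrt{2\log\max(r,\sigma)}}.$$
For $j\le2$, apply Landau's theorem and $\log\ell\sim\log\sigma$. For $j\ge3$, we are counting sums of two squares in $(x,x+y]$, where $x=j^2\ell^2\le\sigma^6$ and $2\ell\sqrt x\le y\le x$. Thus $y/x^{3/5}\to\infty$ uniformly. Subdividing into the short intervals of (1) gives the count $(1+o(1))Ky/\sqrt{\log x}$. This is the claimed value, since $\log(j\ell)\sim\log\max(r,\sigma)$ on $I_j$. ∎

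## B. A Product with Prescribed Zeros

For $L\in[\lambda/2,2\lambda]$, define

$$\nu(r)=\frac{2\sigma}{L}\int_0^{\min(r,L)}\frac{r\,da}{\sqrt{r^2-a^2}}=\frac{2\sigma r}{L}\arcsin\min(1,L/r),\qquad M(r)=\int_0^r\nu.$$

Thus $\nu(r)=\pi\sigma r/L$ for $r\le L$, and $2\sigma\le\nu(r)\le\pi\sigma$ for $r\ge L$. Using the square root with nonnegative real part, define

$$V(\zeta)=\frac{2\pi\sigma}{L}\int_0^L\operatorname{Re}\sqrt{a^2-\zeta^2}\,da.$$

The substitution $v=\sqrt{r^2-a^2}$ gives

$$\int_a^\infty\log\Big|1-\frac{\zeta^2}{r^2}\Big|\frac{r\,dr}{\sqrt{r^2-a^2}}
=\int_0^\infty\log\Big|\frac{v^2+a^2-\zeta^2}{v^2+a^2}\Big|\,dv
=\pi\big(\operatorname{Re}\sqrt{a^2-\zeta^2}-a\big).$$

Integrating in $a$ yields

$$\int_0^\infty\log|1-\zeta^2/r^2|\,\nu(r)\,dr=V(\zeta)-\pi\sigma L. \tag{2}$$

Since $|\operatorname{Im}\zeta|\le\operatorname{Re}\sqrt{a^2-\zeta^2}\le a+|\operatorname{Im}\zeta|$, we have

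$$2\pi\sigma|\operatorname{Im}\zeta|\le V(\zeta)\le\pi\sigma L+2\pi\sigma|\operatorname{Im}\zeta|. \tag{3}$$

Moreover, $V(x)=0$ for real $x$ with $|x|\ge L$. From (2) and $\nu\le\pi\sigma$,

$$0\le V(x+i\delta)-V(x)\le\frac{\pi\sigma}2\int_{\mathbb R}\log(1+\delta^2/v^2)\,dv=\pi^2\sigma\delta. \tag{4}$$

**Nodes.** Call a sequence $r_1\le r_2\le\cdots$ *admissible* if:

- $r_1\ge\min\mathcal R$;
- each window $I_j$ contains exactly $n_j=\lfloor M((j+1)\ell)\rfloor-\lfloor M(j\ell)\rfloor$ nodes;
- for $k>\lfloor M(r_*)\rfloor$, we have $0\le r_k-M^{-1}(k)\le1/(10\sigma)$.

The window masses $\int_{I_j}\nu$ tend to infinity uniformly, so $n_j=(1+o(1))\int_{I_j}\nu$. Each mass is at most $\pi\sigma\ell$. Hence the counting function $N(r)=\#\{k:r_k\le r\}$ satisfies

$$|N(r)-M(r)|\le C\sigma\ell\min(1,r),\qquad N(r)\le C\sigma(\sigma+r). \tag{5}$$

**Lemma 2.** *For admissible nodes, let $G(\zeta)=\prod_k(1-\zeta^2/r_k^2)$. There is $Q=O(\sigma\ell)$ such that*

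$$\big|\log|G(\zeta)|-V(\zeta)+\pi\sigma L\big|\le Q\log(\sigma+|\zeta|)\qquad\text{for }|\operatorname{Im}\zeta|\ge\delta. \tag{6}$$

*Proof.* By (2) and integration by parts, the left side is at most

$$\int_0^\infty|N(r)-M(r)|\,\Big|\frac1{r-\zeta}+\frac1{r+\zeta}-\frac2r\Big|\,dr.$$

The boundary terms vanish by (5). For $r\ge2|\zeta|+1$ the kernel is at most $3|\zeta|^2/r^3$, and this range contributes $O(\sigma\ell)$. On the remaining range, bound the three terms separately using (5). They contribute $O\big(\sigma\ell\log((2+|\zeta|)/\delta)\big)$. ∎

We will enlarge $Q$ by constant factors when needed. Note that $Q\log\sigma=o(\sigma^2)$. All zeros of $G$ are real, so $|G(x+iy)|$ increases with $|y|$. It follows from (3), (4) and (6) that $G$ has exponential type at most $2\pi\sigma$, and that

$$|G(x)|\le e^{V(x)-\pi\sigma L}(\sigma+|x|)^Q\qquad(x\in\mathbb R). \tag{7}$$

**Damping.** Fix $\theta>0$, and let $q$ be an integer with $\theta\sigma^2\le q\le\sigma^3$. Put

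$$s(\zeta)=\Big(\frac{\sin u}{u}\Big)^q,\qquad u=\frac{\eta\sigma\zeta}{q}.$$

This function is even and has exponential type $\eta\sigma$. For real $u$ we have $|\sin u/u|\le(1+u^2/3)^{-1/2}$. Consequently, for real $x$ and large $\sigma$,

$$|s(x)|\le e^{-qu^2/8}\qquad\text{if }|u|\le1, \tag{8}$$

$$|s(x)|(\sigma+|x|)^{Q+3}\le(1+u^2/3)^{-q/4}\qquad\text{if }|u|\ge1. \tag{9}$$

For (9), use $\sigma+|x|\le\sigma^3|u|$, the bound $\log(1+u^2/3)\ge c(1+\log|u|)$, and $Q\log\sigma=o(q)$.

## C. Proof of Theorem 1

Take $L=(1-\eta)\lambda$. On every window meeting $(0,L]$ we have $\nu(r)=(1+o(1))\pi\sigma r/L$. By the upper bound in Lemma 1(3), these windows satisfy $n_j\ge\#(\mathcal R\cap I_j)$.

Use every element of $\mathcal R$ in these windows as a node. In all windows, place the remaining nodes at the right endpoint, with multiplicity. Beyond $r_*$, take $r_k=M^{-1}(k)$. These nodes are admissible, and $G$ vanishes on $\mathcal R\cap(0,L]$.

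We have $N(r)\le C_0r^2$, where $C_0$ depends only on $\Lambda$. For $r<\ell$ this is a lattice point count. For $r\ge\ell$ it follows from $N(r)\le M(2r)\le2\pi\sigma r^2/L$. Hence, for real $x$,

$$\log|G(x)|\le\sum_{r_k<|x|}\log\frac{x^2}{r_k^2}=2\int_0^{|x|}\frac{N(r)}r\,dr\le C_0x^2. \tag{10}$$

Let $g=Gs$, with $q=\lceil\theta\sigma^2\rceil$. Choose the constant $\theta$ so small that $\eta^2\sigma^2/(8q)\ge C_0$ and $\eta\sigma L/q\ge1$. Apply (8) and (10) when $|u|\le1$, and (7) and (9) when $|u|\ge1$. This gives

$$|g|\le1\ \text{ on }\mathbb R,\qquad |g(x)|\le e^{-\pi\sigma L}(\sigma+|x|)^{-3}\ \text{ for }|x|\ge L. \tag{11}$$

In particular, $g(|x|)$ has bandwidth $(1+\eta)\sigma$.

The bounds $N(r)\le C_0r^2$ and (5) give $\sum_kr_k^{-2}=O(\log\sigma)$. Therefore $G(x/\sigma)\to1$ for each fixed $x$. Also $s(x/\sigma)\to1$, so $g(x/\sigma)\to1$.

Fix a radial Schwartz function $w$ of bandwidth one with $\hat w\ge0$ and $w(0)=1$, and set

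$$f(x)=w(\eta\sigma x)\,g(|x|).$$

Then $f$ is a radial Schwartz function of bandwidth $(1+2\eta)\sigma$, and $f(0)=1$. It vanishes at the pixels with $0<|z|\le L$. By (11),

$$\sum_{z\ne0}|f(z)|\le Ce^{-\pi\sigma L}=Ce^{-(1-\eta)\Psi/2}.$$

Finally, consider

$$d_\sigma(x)=f\big(x/(\eta\sigma)\big)-w(x)=w(x)\big[g\big(|x|/(\eta\sigma)\big)-1\big].$$

By dominated convergence, $\|d_\sigma\|_2\to0$. Its spectrum lies in a disc independent of $\sigma$, so $\|\hat d_\sigma\|_1\to0$ by Cauchy–Schwarz. Since $\hat w\ge0$, and dilating a function preserves the negative mass of its Fourier transform, $\int(\hat f)_-\to0$.

We used only the upper bound in Lemma 1(3). The argument therefore applies to every lattice with $\Psi=2\pi\sigma^2$. ∎

## D. Proof of Theorem 2

Take $L=(1+\eta)\lambda$. By Lemma 1(3), $\nu\le(1-\eta/2)p$ on $(0,L]$. The inequality persists beyond $L$, since $\nu(r)\le\nu(L)$ and $p$ is nondecreasing. We can therefore choose the $n_j$ nodes of each window to be distinct elements of $\mathcal R$.

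Beyond $r_*$, let $r_k$ be the least element of $\mathcal R$ that is at least $M^{-1}(k)$. By Lemma 1(2), the displacement is $O(\sigma^{-3/2})$, whereas consecutive values $M^{-1}(k)$ differ by at least $1/(\pi\sigma)$. Together with Lemma 1(1), this shows that the nodes are admissible and that the zeros $\pm r_k$ of $G$ are $\delta$-separated.

If a real $x$ is at distance at least $\delta/2$ from these zeros, separation gives

$$\frac{|G(x+i\delta)|^2}{|G(x)|^2}=\prod_{r\in\{\pm r_k\}}\Big(1+\frac{\delta^2}{(x-r)^2}\Big)\le C. \tag{12}$$

Removing one factor gives, in the same way, $|G(r_k+i\delta)|\le C\delta|G'(r_k)|$. By (3) and (6),

$$|G'(r_k)|\ge e^{-\pi\sigma L}(\sigma+r_k)^{-Q}. \tag{13}$$

Take $q=\lceil\Psi\rceil$. Let $F$ be the even entire profile of a bounded radial function of bandwidth $(1-\eta)\sigma$, and put

$$H(\zeta)=\frac{F(\zeta)s(\zeta)}{\zeta\,G(\zeta)}.$$

With $\sigma$ fixed, integrate $H$ around growing squares centered at $0$ whose vertical sides pass midway between consecutive zeros of $G$. On these contours,

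$$|F(\zeta)s(\zeta)|\le C_\sigma\|F\|_\infty e^{2\pi\sigma|\operatorname{Im}\zeta|}|\zeta|^{-q},\qquad |G(\zeta)|\ge c_\sigma e^{2\pi\sigma|\operatorname{Im}\zeta|}|\zeta|^{-Q}.$$

The second bound follows from (3) and (6), using (12) and monotonicity in $|\operatorname{Im}\zeta|$ near the real axis. Since $q>Q+1$, the integrals tend to zero. The residue theorem gives

$$F(0)=\sum_kc_kF(r_k),\qquad c_k=-\frac{2s(r_k)}{r_kG'(r_k)}.$$

By (13),

$$|c_k|\le Ce^{\pi\sigma L}\,|s(r_k)|\,(\sigma+r_k)^Q.$$

By (5), $\sum_k(\sigma+r_k)^{-3}\le C$. Put $u_k=\eta\sigma r_k/q$. If $u_k\le1$, then $(\sigma+r_k)^{Q+3}=e^{o(\sigma^2)}$. If $u_k\ge1$, inequality (9) applies. We obtain

$$\sum_k|c_k|\le e^{(1+\eta)\Psi/2+o(\sigma^2)},\qquad \sum_{u_k>100}|c_k|\le Ce^{\pi\sigma L-2q}\le e^{-\Psi}.$$

Discard the terms with $u_k>100$. Assign each remaining weight $c_k$ to one pixel of length $r_k$. These lengths are at most $100q/(\eta\sigma)=O(\Psi/\sigma)$. ∎

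## E. Lower Bounds in Theorems 3 and 4

We use Le Cam's two-point method. Let $m\le Ce^{2\sigma}$ be the number of pixels in a training image.

**Lemma 3.** *Let $S_0,S_1\ge0$ be even integrable functions supported in $\{|\omega|\le\sigma\}$, with masses $a$ and $1+a$. Let $\psi$ have Fourier transform $S_1-S_0$. Define two centered Gaussian models:*

- *in $P_0$, the image has spectral density $S_0/(1+a)$ and the noise has variance $1/(1+a)$;*
- *in $P_1$, the image has spectral density $S_1/(1+a)$ and there is no noise.*

*Put $\beta=(nm+|W|)\sum_{z\in\Lambda\setminus\{0\}}\psi(z)^2$. If $a\to0$ and $\beta\to0$, every class containing both models has $\mathcal E_n\to1/4$. If $a=\beta=0$, it has $\mathcal E_n=1/4$.*

*Proof.* In both models $Y_0$ is standard Gaussian, so the normalization holds. Let $\mathbb Q_i$ be the joint law under $P_i$ of the training data and an independent test patch $Y_W$. Let $\Sigma_i$ be its covariance matrix.

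Then $\Sigma_0\succeq I/(1+a)$. The matrix $\Sigma_1-\Sigma_0$ is block diagonal and has zero diagonal. Within each block, its off-diagonal entries are $\psi(z-z')/(1+a)$. The eigenvalues $\mu_j$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ therefore satisfy $\sum_j\mu_j^2\le\beta$. For $\beta\le1/4$,

$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)=\tfrac12\sum_j\big(\mu_j-\log(1+\mu_j)\big)\le\beta.$$

By Pinsker's inequality, the total variation distance is at most $\sqrt\beta$.

Let $Z=\widehat\Phi(Y_W)$ be the prediction of any learner. Pointwise, $Z^2+(Z-Y_0)^2\ge Y_0^2/2$. Since $\mathbb EY_0^4=3$, Cauchy–Schwarz gives

$$\mathbb E_0Z^2+\mathbb E_1(Z-Y_0)^2\ge\frac12\int Y_0^2\,d(\mathbb Q_0\wedge\mathbb Q_1)\ge\frac12\big(1-\sqrt3\,\beta^{1/4}\big).$$

Under $P_1$ the map $y\mapsto y_0$ has risk zero, so the regret is $\mathbb E_1(Z-Y_0)^2$. Under $P_0$ the zero map has risk at most $a$, so the regret is at least $\big(\sqrt{\mathbb E_0Z^2}-\sqrt a\big)_+^2-a$. The larger of the two regrets is thus at least $1/4-o(1)$, and at least $1/4$ when $a=\beta=0$. The bound $\mathcal E_n\le1/4$ always holds. ∎

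**Theorem 3(a).** Take $f$ from Theorem 1 with parameter $\eta/2$. Put $S_0=(\hat f)_-$ and $S_1=(\hat f)_+$. These densities are radial, so both models lie in $\mathcal M_\infty$. We have $a\to0$ and

$$\beta\le Ce^{2\sigma}e^{(1-\eta)\Psi}e^{-(1-\eta/2)\Psi}\to0.$$

Lemma 3 proves the claim for $\mathcal M_\infty$, and hence also for the larger classes $\mathcal M_t$ and $\mathcal M^\varepsilon$.

**Few rotations.** Let $\Omega$ be the Voronoi cell of the dual lattice, and let $\hat\varphi=1_\Omega$. Then $\varphi(0)=1$, $|\varphi|\le1$, and $\varphi$ vanishes on $\Lambda\setminus\{0\}$. With $A$ the rotation by $2\pi/t$, set

$$\psi(x)=\prod_{j=0}^{t-1}\varphi(A^jx),\qquad S_0=0,\qquad S_1=\hat\psi.$$

The function $S_1$ is a convolution of indicators, so it is nonnegative. It is even, invariant under $A$, and supported in the disc of radius $t\rho_\Lambda$. If $t\rho_\Lambda\le\sigma$, Lemma 3 applies to $\mathcal M_t$ with $a=\beta=0$. On $\mathbb Z^2$ with $t\in\{1,2,4\}$, take $\psi=\varphi$, which has bandwidth $1/\sqrt2$.

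**Inexact symmetry.** Take $f$ as in the proof of Theorem 3(a), and put

$$\tau=\sum_{z\ne0}|f(z)|,\qquad v(x)=\sum_{z\ne0}f(z)\varphi(x-z).$$

Let $D$ be the disc of radius $\rho_\Lambda$. Then $\hat v$ is real and even, $|\hat v|\le\tau1_D$, and $\|v\|_\infty\le\tau$. Choose

$$S_0=(\hat f)_-+\tau1_D,\qquad S_1=(\hat f)_++\tau1_D-\hat v.$$

Both are nonnegative. The function $\psi=f-v$ equals one at the origin and zero at every other pixel. Thus $a\to0$, and $\beta=0$ for every $n$.

The model $P_0$ is rotation invariant. Under $P_1$, the image covariance $\Gamma$ has $\Gamma(0)=1$ and differs from a radial function by at most $\tau$. Since $\mathbb E[X(x)\mid X(0)]=\Gamma(x)X(0)$, this model lies in $\mathcal M^{2\tau}$. For large $\sigma$ we have $2\tau\le e^{-(1-\eta)\Psi/2}$, and Lemma 3 completes the proof. ∎

## F. Upper Bounds in Theorems 3 and 4

**Step 1: moments that determine the risk.** Let $\mathcal D$ be the set of pairs consisting of a law for $X_W$ on $\mathbb R^W$ and a centered noise law, subject to $\mathbb Ee^{|X_z|}\le4$ for $z\in W$ and $\mathbb Ee^{|\xi_0|}\le4$. Every model induces an element of $\mathcal D$, which determines $R_P$.

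The set $\mathcal D$ is compact in the weak topology and does not depend on $\sigma$. All moments are continuous on it, by uniform integrability. Define

$$\Theta(P)=\Big(\big(\mathbb EY_W^\alpha\big)_\alpha,\ \big(\mathbb E[X_0Y_0^j]\big)_{j\ge0}\Big).$$

Enumerate its coordinates, and use the metric $d(u,v)=\sum_i2^{-i}\min(1,|u_i-v_i|)$.

The map $\Theta$ is injective. Indeed,

$$\mathbb E[X_0Y_0^j]=\mathbb EX_0^{j+1}+\sum_{i=1}^j\binom ji\,\mathbb EX_0^{j+1-i}\,\mathbb E\xi_0^i.$$

Suppose the moments of $X_0$ and $\xi_0$ are known through order $j$. This identity gives $\mathbb EX_0^{j+1}$, and expanding $\mathbb EY_0^{j+1}$ then gives $\mathbb E\xi_0^{j+1}$. Once all noise moments are known, expanding $\mathbb EY_W^\alpha$ gives the mixed moments of $X_W$ by induction on $|\alpha|$. The exponential bounds ensure that these moments determine both laws.

By compactness, $\Theta$ has a uniformly continuous inverse on its image. Convergence in $\mathcal D$ implies convergence of the law of $(X_0,Y_W)$ in the quadratic Wasserstein distance. The quantity $\sqrt{R_P(\Phi)}$ is Lipschitz in that distance, uniformly over $\Phi\in\mathcal F$. Hence there is a bounded nondecreasing function $\varpi$, independent of $\sigma$ and with $\varpi(0+)=0$, such that

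$$\sup_{\Phi\in\mathcal F}|R_P(\Phi)-R_{P'}(\Phi)|\le\varpi\big(d(\Theta(P),\Theta(P'))\big). \tag{14}$$

**Step 2: estimating the moments.** Take the weights of Theorem 2 with parameter $\eta/2$, and write $\|c\|_1=\sum_z|c_z|$. Let $\widehat\Theta$ consist of the empirical means of $Y_W^\alpha$ and $TY_0^j$. Each mean of the first kind is unbiased and has variance at most $C_\alpha/n$. By the Minkowski and Hölder inequalities, each mean of the second kind has variance at most

$$C_j\|c\|_1^2/n\le C_je^{-\eta\Psi/2}.$$

To bound the bias, put $F_j(x)=\mathbb E[Y_0^jX(x)]$. For $z\ne0$, the noise $\xi_z$ is centered and independent of $Y_0$. Therefore

$$\mathbb E[TY_0^j]=\sum_zc_zF_j(z),$$

while the quantity to be estimated is $F_j(0)$.

By the spectral representation of $X$, the function $F_j$ is the Fourier transform of a measure on $\{|\omega|\le\sigma\}$ with total variation at most $\|Y_0^j\|_2\|X(0)\|_2\le C_j$. Let $\bar F_j$ be its average over rotations, so that $\bar F_j(0)=F_j(0)$. Applying Theorem 2 to $\bar F_j$ bounds the bias by

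$$C_je^{-\Psi}+\|c\|_1\sup_{|x|\le C\Psi/\sigma}|F_j(x)-\bar F_j(x)|. \tag{15}$$

We bound the supremum in each of the three classes.

- In $\mathcal M_\infty$, the function $F_j$ is radial, so the supremum is zero.
- In $\mathcal M^\varepsilon$, the conditional expectation $\mathbb E[Y_0^j\mid X]$ is a function of $X(0)$. Cauchy–Schwarz gives $|F_j(Ax)-F_j(x)|\le C_j\varepsilon$. The second term of (15) is then at most $C_je^{-\eta\Psi/4}$.
- In $\mathcal M_t$, the function $\phi\mapsto F_j(r\cos\phi,r\sin\phi)$ is entire and has period $2\pi/t$. On $|\operatorname{Im}\phi|\le1$ it is bounded by $C_je^{2\pi\sigma r\sinh1}\le C_je^{8\sigma r}$. Its $k$th Fourier coefficient is therefore at most $C_je^{8\sigma r-|k|}$, and vanishes unless $t$ divides $k$. The second term of (15) is at most $C_je^{C\Psi-t}$, which tends to zero when $t/\Psi\to\infty$.

In each class, it follows that

$$\sup_P\mathbb E\,d\big(\widehat\Theta,\Theta(P)\big)\to0. \tag{16}$$

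**Step 3: fitting and training.** Fix a countable dense subset of $\mathcal D$. Let $\widehat P$ be its first element that minimizes $d(\Theta(\cdot),\widehat\Theta)$ to within $1/n$. Then

$$d\big(\Theta(\widehat P),\Theta(P)\big)\le2d\big(\widehat\Theta,\Theta(P)\big)+1/n.$$

Let $\widehat\Phi\in\mathcal F$ minimize $R_{\widehat P}$ to within $1/n$. By (14),

$$R_P(\widehat\Phi)-\inf_{\Phi\in\mathcal F}R_P(\Phi)\le2\varpi\Big(2d\big(\widehat\Theta,\Theta(P)\big)+\frac1n\Big)+\frac1n.$$

Since $\varpi$ is bounded and $\varpi(0+)=0$, (16) shows that the expectation of the right side tends to zero uniformly in $P$. Also $\mathcal E_n\ge0$, because each class contains the model $X=\xi=0$. This proves Theorem 3(b) and the remaining claims of Theorem 4. ∎

If clean targets are available, replace $T$ by $X(0)$. Every moment estimate is then unbiased with variance $O(1/n)$, uniformly in $\sigma$ and without rotation symmetry. This proves the comparison with supervised learning stated after Theorem 3.
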